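# Free Independence from Random Matrix Product Unitaries: Growing Orders, Global Observables and the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A random matrix product unitary is a staircase of $n$ Haar-random gates that overlap on a space of dimension $\chi$. Dowling, De Nardis, Heinrich, Turkeshi and Pappalardi showed that, at fixed order $k$ and large $\chi$, its averaged out-of-time-ordered correlators (OTOCs) of two local observables approach their free values. We prove a non-asymptotic bound for every order. For Hermitian observables of norm at most one, the additive error is $O((k^4n+k^{18})/\chi^2)$, up to logarithms of $k$. One observable must be supported on the first gate, and the other is arbitrary. For the two-floor staircase both are arbitrary, and the ensemble is a strong unitary design with error $O((k^4n+k^8)/\chi^2)$, up to the same logarithms. The dependence on $n$ and $\chi$ is optimal: for $n\ge2$ and observables of non-vanishing variance at opposite ends, the averaged OTOCs become free exactly when $\chi^2/n\to\infty$. For observables at opposite ends and fixed $k$, we also compute the crossover at $\chi^2\sim n$ and prove the conjectured form of the first correction to freeness.

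## I. Introduction

Haar-random unitaries are the standard reference for chaotic quantum dynamics, and it is natural to ask how little entanglement is needed to imitate them. For experiments that only run the dynamics forward, gates overlapping on logarithmically many sites are enough [1]. Experiments that also reverse time are more demanding. Their basic observable is the averaged OTOC

$$
\mathcal C^{(k)}_{\mathcal E}=\mathbb E_{U\sim\mathcal E}\big\langle (A_UB)^k\big\rangle,\qquad A_U=U^\dagger AU, \tag{1}
$$

where $\langle\cdot\rangle$ is the normalized trace. For the Haar ensemble $\mathbb H$ in large dimension, $A_U$ and $B$ are freely independent, and Eq. (1) approaches a value $\mathcal C^{(k)}_{\rm FP}$ determined by their separate moments [2,3]. The same structure underlies the full eigenstate thermalization hypothesis [4].

Dowling et al. [5] studied Eq. (1) for the random matrix product unitary (RMPU) ensemble $\mathcal R$, a staircase of $n$ gates with bond dimension $\chi$. Their central result is $\mathcal C^{(k)}_{\mathcal R}=\mathcal C^{(k)}_{\rm FP}+O(n\chi^{-2})$, for $A$ on the first gate and $B$ on the last. It comes from an expansion in $1/\chi$ at fixed $k$ and $n$. The remainder is not controlled when these parameters grow, and the explicit $n$-dependence of the first correction is conjectured from symbolic computations. For a pair of global observables they find a deviation of order one. *Up to which order, for which observables, and from which bond dimension does a staircase produce freeness?*

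In this work we prove, for all $k,n,\chi$ and Hermitian $A,B$ of norm at most one,

$$
\big|\mathcal C^{(k)}_{\mathcal R}-\mathcal C^{(k)}_{\rm FP}\big|\le C\,\frac{K^4n+K^{18}}{\chi^2},\qquad K:=\lceil k(4+\ln k)\rceil . \tag{2}
$$

Here $A$ is supported on the first gate and $B$ may act on the whole chain. Throughout, $C$ and $c$ denote positive absolute constants. For the two-floor staircase $\mathcal R_2$, Eq. (2) holds with no condition on either support. On $N$ sites, a bond dimension $\chi\ge N^\alpha$ with $\alpha>1/2$ therefore gives the free values at all orders up to a positive power of $N$. Table I summarizes the results.

| Quantity | Ref. [5] | This work |
|---|---|---|
| OTOCs, $A$ on the first gate | expansion at fixed $k,n$; $B$ local | all $k,n,\chi$; any $B$ (Corollary 3) |
| OTOCs, $A$ and $B$ global | order-one deviation for $\mathcal R$ | Eq. (2) for $\mathcal R_2$ (Corollary 3) |
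| Adaptive experiments with time reversal | not treated | error $\mathrm{poly}(k)\,n/\chi^2$ for $\mathcal R_2$ (Theorem 2) |
| First correction, $A,B$ at the ends | conjectured form | proved, with explicit coefficients (Theorem 4) |
| Regime $\chi^2\sim n$, $A,B$ at the ends | not treated for OTOCs | limit at each fixed $k$ (Theorem 4) |

*Table I. Comparison with Ref. [5]. All errors in this work are additive.*

The closest later results are gluing theorems that allow inverse queries. Schuster et al. [6] glue two gates placed between global 2-designs, with error $O(k^2\chi^{-3/16})$ for $k$ queries. This rate is also the one used in the recent constructions of Ref. [7]. Ananth et al. [8] glue three gates in the pattern $U_{12}V_{23}W_{12}$, with negligible error under polynomially many forward and inverse queries when the overlap has superlogarithmically many qubits. The two-floor staircase iterates their pattern, so their theorem anticipates the qualitative content of Theorem 2 for those queries. What Theorem 2 adds is the optimal rate $\chi^{-2}$ per overlap, for every bounded multilinear test. Transfer matrices for RMPUs appear in Refs. [5,9].

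Our proof uses the polynomial method in the inverse dimension, developed for unitary designs in Ref. [10] and for strong convergence in Refs. [11,12]. That method needs a quantity that stays bounded as the dimension is lowered, whereas a global observable is defined in one fixed dimension. The new step is to vary the dimension of a single overlap while keeping fixed the space on which the observable acts.

## II. From Weingarten Calculus to Polynomial Interpolation

### A. Free Independence

For $\sigma\in S_k$, let $\#\sigma$ be its number of cycles and $|\sigma|=k-\#\sigma$. The Cayley distance is $\ell(\sigma,\pi)=|\sigma^{-1}\pi|$, and $\gamma=(12\dots k)$. Define

$$
\delta(\sigma,\pi)=\tfrac12\big(|\sigma|+\ell(\sigma,\pi)-|\pi|\big),\qquad g(\sigma)=\delta(\sigma,\gamma).
$$

These are integers between $0$ and $k-1$, and

$$
\delta(\sigma,\nu)+g(\nu)-g(\sigma)=\tfrac12\big(\ell(\sigma,\nu)+\ell(\nu,\gamma)-\ell(\sigma,\gamma)\big)\ge0. \tag{3}
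$$

The relation $\sigma\le\pi$, defined by $\delta(\sigma,\pi)=0$, is a partial order. The permutations with $g=0$ are the non-crossing partitions.

Let $\langle A\rangle_\pi$ be the product of $\langle A^j\rangle$ over the cycle lengths $j$ of $\pi$. Define $\kappa_\sigma(A)$ by $\langle A\rangle_\pi=\sum_{\sigma\le\pi}\kappa_\sigma(A)$. It is the product of the free cumulants of $A$ over the cycles of $\sigma$. The free value of the OTOC is [3]

$$
\mathcal C^{(k)}_{\rm FP}=\sum_{g(\sigma)=0}\kappa_\sigma(A)\,\langle B\rangle_{\sigma^{-1}\gamma}. \tag{4}
$$

### B. Weingarten Calculus

Write $M_Q$ for the $Q\times Q$ matrices. Let $T_\sigma|x_1,\dots,x_k\rangle=|x_{\sigma^{-1}(1)},\dots,x_{\sigma^{-1}(k)}\rangle$ on $(\mathbb C^Q)^{\otimes k}$, and set $\hat T^Q_\sigma=Q^{-|\sigma|}T_\sigma$. Then $\hat T_\sigma^{ab}=\hat T^a_\sigma\otimes\hat T^b_\sigma$.

The *moment vector* of $Y\in M_Q^{\otimes k}$ is the row vector

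$$
m(Y)_\pi=Q^{-\#\pi}\operatorname{tr}[T_\pi^{-1}Y].
$$

For $Y=X_1\otimes\dots\otimes X_k$, it is the product of $\langle X_iX_{\pi(i)}\cdots\rangle$ over the cycles of $\pi$. Since $\operatorname{tr}T_\sigma=Q^{\#\sigma}$,

$$
m(\hat T^Q_\sigma)_\pi=Z(Q^{-2})_{\sigma\pi},\qquad Z(x)_{\sigma\pi}:=x^{\delta(\sigma,\pi)}. \tag{5}
$$

The Haar twirl $\Phi_Q$ preserves the moment vector and maps onto the span of the $T_\sigma$, which are linearly independent for $Q\ge k$ [13]. Hence

$$
\Phi_Q(Y)=\sum_\sigma\big[m(Y)\,Z(Q^{-2})^{-1}\big]_\sigma\,\hat T^Q_\sigma\qquad(Q\ge k). \tag{6}
$$

OTOCs are values of the pairing $\beta(Y,Y')=Q^{-1}\operatorname{tr}[T_\gamma^{-1}YY']$, which equals $\langle X_1X_1'\cdots X_kX_k'\rangle$ on product tensors. For every $Q\geq1$,

$$
\beta(\hat T^Q_\sigma,Y')=Q^{-2g(\sigma)}\,m(Y')_{\sigma^{-1}\gamma}. \tag{7}
$$

### C. Bounded Tests

A *test* is a linear functional $F$ on $M_Q^{\otimes k}$ with $|F(X_1\otimes\dots\otimes X_k)|\le\prod_i\|X_i\|$, where $\|\cdot\|$ is the operator norm. We measure errors in the projective norm

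$$
\|Y\|_\wedge=\sup_{F\text{ a test}}|F(Y)|.
$$

If the linear maps $\phi_1,\dots,\phi_k$ do not increase the operator norm, then $\phi_1\otimes\dots\otimes\phi_k$ does not increase $\|\cdot\|_\wedge$. The same holds for averages of such maps, including twirls of a subsystem. Applying the definition to each argument in turn also gives

$$
|\beta(Y,Y')|\le\|Y\|_\wedge\|Y'\|_\wedge. \tag{8}
$$

For any state $\rho$ and contractions $B_i$, the correlator $\operatorname{tr}[\rho X_1B_1\cdots X_kB_k]$ is a test.

Tests also describe adaptive experiments. Consider a circuit with arbitrary ancillas and $l$ queries, each a specified one of $U,U^\dagger,U^T,\bar U$. The final expectation of an observable of norm at most one is a matrix element of a product of fixed contractions and $2l$ factors $X\otimes\mathbb 1$ or $X^T\otimes\mathbb 1$, with $X\in\{U,U^\dagger\}$. Transposition preserves the operator norm, so this is a test with $k=2l$.

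### D. Interpolation in the Dimension

We use three facts about polynomials, proved in App. A. The first is a bound on Weingarten denominators of the kind used in Refs. [11,12]. Put

$$
w(x)=\prod_{j=1}^{k-1}(1-j^2x)^{\lfloor k/j\rfloor}.
$$

**Lemma 1.** The matrix $w(x)Z(x)^{-1}$ is a polynomial of degree at most $K-2k$. For $0\le x\le k^{-2}$, we have $0<w(x)\le1$ and $1-w(x)\le k^3x$.

In the next two lemmas, $f$ takes values in a finite-dimensional normed space. Lemma 2 is classical [14]. Lemma 3 is a finite-grid version of the interpolation from reciprocal integers of Chen, Garza-Vargas and van Handel [11].

**Lemma 2.** Let $f$ be a polynomial of degree at most $k$, and let $0<h\le1/(4k^2)$. If $\|f\|\le1$ at all integer multiples of $h$ in $[0,1]$, then $\|f(1)\|\le2$.

**Lemma 3.** Suppose that $w(\lambda x)f(x)$ is a polynomial of degree at most $K$, for some $\lambda\in[0,1]$. Let $R\ge32K$ be an integer, and suppose that $\|f(b^{-2})\|\le1$ for all integers $R\le b\le32KR$. Then $\|f(0)\|\le2$, and

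$$
\|f(x)-f(0)\|\le80K^2R^2x\qquad\text{for }0\le x\le\frac1{8KR^2}.
$$

To apply these lemmas, we need versions of a given twirled tensor in other dimensions. Given a row vector $m(x)$ of polynomials of degree at most $k$, define

$$
Y_Q=\sum_\sigma\big[m(Q^{-2})\,Z(Q^{-2})^{-1}\big]_\sigma\hat T^Q_\sigma\qquad(Q\ge k). \tag{9}
$$

Call this family *admissible with threshold* $Q_0\ge k$ if $\|Y_Q\|_\wedge\le4$ for every integer $Q\ge Q_0$. The moments need not be realized by any matrices of size $Q$.

**Lemma 4.** The following families are admissible.

(a) The family with constant vector $m=m(A_1\otimes\dots\otimes A_k)$, for contractions $A_i\in M_s$. A threshold is $4k^2s$.

(b) The same family, for commuting normal contractions $A_i$ of any dimension. A threshold is $4k^2(32K)^4$.

(c) The family $Y_Q=\mathbb E\,W^{\epsilon_1}\otimes\dots\otimes W^{\epsilon_k}$, for $W$ Haar-random in $\mathrm U(Q)$ and fixed signs $\epsilon_i=\pm1$. A threshold is $k$.

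The proof is in App. B.

## III. Random Matrix Product Unitaries

Consider $N=n+r$ qudits of dimension $d\ge2$, with $r\ge1$. Set $\chi=d^r$, $q=d\chi$ and $D=d^N$. Let $U_j$ and $V_j$ be independent Haar-random gates on sites $j,\dots,j+r$. The RMPU ensemble of Ref. [5] and its two-floor version are

$$
\mathcal R:\ U=U_1U_2\cdots U_n,\qquad\quad \mathcal R_2:\ U=V_n\cdots V_2\,U_1U_2\cdots U_n .
$$

An operator is *on the first gate* if it is supported on sites $1,\dots,r+1$. It is *on the last gate* if it is supported on sites $n,\dots,N$.

### A. The Error of a Single Overlap

Take a Haar-invariant tensor for the space $\mathbb C^a\otimes\mathbb C^\chi$. Append a qudit, and twirl the factor $\mathbb C^q=\mathbb C^\chi\otimes\mathbb C^d$. We compare the result with the invariant tensor for the whole space.

**Lemma 5.** Let $(Y_Q)$ be admissible with threshold $Q_0$. Let $a\ge1$ and $R\ge\max(32K,Q_0/a)$ be integers. If $\chi\ge128k^2KR$, then

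$$
\big\|(\mathrm{id}\otimes\Phi_q)(Y_{a\chi}\otimes\mathbb 1)-Y_{aq}\big\|_\wedge\le\frac{1280\,K^2R^2}{\chi^2}. \tag{10}
$$

*Proof.* Let $y^{\#}$ be the diagonal matrix with entries $y^{\#\pi}$. Define a function with values in the fixed space $M_{aq}^{\otimes k}$ by

$$
\Psi(x,y)=\sum_{\sigma,\tau}\big[m(x/a^2)Z(x/a^2)^{-1}\big]_\sigma\,\big[Z(x)\,y^{\#}Z(q^{-2})^{-1}\big]_{\sigma\tau}\ \hat T^a_\sigma\otimes\hat T^q_\tau .
$$

For integers $b\geq k$ and $j\ge0$ with $jb\le q$, let $\iota:M_b\to M_q$ be the homomorphism $X\mapsto(X\otimes\mathbb 1_j)\oplus0$. It multiplies normalized traces by $y=jb/q$, so $\iota^{\otimes k}$ multiplies moment vectors by $y^\#$. Equations (5), (6) and (9) then give

$$
\Psi(b^{-2},jb/q)=(\mathrm{id}\otimes\Phi_q)\circ(\mathrm{id}_a\otimes\iota)^{\otimes k}\,(Y_{ab}). \tag{11}
$$

Taking $b=\chi$ and $j=d$ shows that the first tensor in Eq. (10) is $\Psi(\chi^{-2},1)$. The second is $\Psi(q^{-2},1)$, because the second bracket in $\Psi$ is then the identity matrix.

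Now let $R\le b\le32KR$. The map $\mathrm{id}_a\otimes\iota$ is a $*$-homomorphism, so it does not increase the operator norm. Since $ab\ge Q_0$, Eq. (11) gives $\|\Psi(b^{-2},jb/q)\|_\wedge\le4$ for every allowed $j$. As a function of $y$, $\Psi$ is a polynomial of degree at most $k$, and $b/q\le1/(4k^2)$. Lemma 2 yields

$$
\|\Psi(b^{-2},1)\|_\wedge\le8,
$$

whether or not $b$ divides $q$.

By Lemma 1, $w(x/a^2)\Psi(x,1)$ is a polynomial of degree at most $k+(K-2k)+(k-1)\le K$. Lemma 3 therefore gives

$$
\|\Psi(x,1)-\Psi(0,1)\|_\wedge\le640K^2R^2x\qquad\text{for }0\le x\le1/(8KR^2).
$$

Both $x=\chi^{-2}$ and $x=q^{-2}$ lie in this range, and Eq. (10) follows from the triangle inequality. ∎

### B. Non-Asymptotic Bounds for OTOCs

#### 1. One Local Observable

**Theorem 1.** Let $A_1,\dots,A_k$ be commuting normal contractions on the first gate. For all $k,n,d,\chi$,

$$
\Big\|\mathbb E_{\mathcal R}\bigotimes_{i=1}^kU^\dagger A_iU-\mathbb E_{\mathbb H}\bigotimes_{i=1}^kU^\dagger A_iU\Big\|_\wedge\le C\,\frac{K^4n+K^{18}}{\chi^2}. \tag{12}
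$$

If the $A_i$ are instead arbitrary contractions on a common set of sites of the first gate, of total dimension $s$, the bound holds with $K^{10}s^2$ in place of $K^{18}$.

*Proof.* Take the family $(Y_Q)$ from Lemma 4(b) or 4(a), with threshold $Q_0$. Set $R_j=\max(32K,\lceil Q_0/d^j\rceil)$.

Suppose first that $\chi\ge128k^2KR_1$. For $1\le j\le n$, place $Y_{d^j\chi}$ on sites $1,\dots,j+r$, extend it by the identity, and twirl it by $U_{j+1},\dots,U_n$ in turn. Call the result $H_j$. By Eq. (6), $H_1$ and $H_n$ are the two averages in Eq. (12).

The difference $H_j-H_{j+1}$ is obtained from the tensor in Eq. (10), with $a=d^j$, by appending identities and twirling. Neither operation increases the norm. Since $R_j\le32K+2^{-j}Q_0$,

$$
\|H_1-H_n\|_\wedge\le\frac{1280K^2}{\chi^2}\sum_{j=1}^{n-1}R_j^2\le C\,\frac{K^4n+K^2Q_0^2}{\chi^2}.
$$

If $\chi<128k^2KR_1$, we use the trivial bound $2$, which is then at most $2(128K^3R_1)^2/\chi^2$. In both cases the error is at most

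$$
C\,\frac{K^4n+K^8+K^6Q_0^2}{\chi^2}. \tag{13}
$$

Inserting $Q_0\le CK^6$ or $Q_0=4k^2s$ proves the two statements. ∎

#### 2. Global Observables and the Two-Floor Staircase

A single staircase needs some condition on the support of $A$. If $A$ acts on the last site, $B$ acts on the first and $n\ge2$, then $A_U$ commutes with $B$. The second floor removes the condition.

**Theorem 2.** For all $k,n,d,\chi$ and all signs $\epsilon_i=\pm1$,

$$
\Big\|\mathbb E_{\mathcal R_2}\bigotimes_{i=1}^kU^{\epsilon_i}-\mathbb E_{\mathbb H}\bigotimes_{i=1}^kU^{\epsilon_i}\Big\|_\wedge\le C\,\frac{K^4n+K^8}{\chi^2}. \tag{14}
$$

In particular, the right-hand side at $k=2l$ bounds the trace-norm error of every adaptive experiment with $l$ queries to $U,U^\dagger,U^T,\bar U$, as described in Sec. II C. Thus $\mathcal R_2$ is a strong $l$-design, in the sense of Ref. [6], with that measurable error.

*Proof.* Let $W_j$ be Haar-random on sites $1,\dots,j+r$, independently of the gates, and put

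$$
U^{(j)}=V_n\cdots V_{j+1}\,W_j\,U_{j+1}\cdots U_n .
$$

Then $U^{(1)}\sim\mathcal R_2$ and $U^{(n)}\sim\mathbb H$. Write

$$
V_{j+1}W_jU_{j+1}=GX,\qquad G=V_{j+1}U_{j+1},\qquad X=U_{j+1}^\dagger W_jU_{j+1}.
$$

By Haar invariance of $V_{j+1}$, the gate $G$ is independent of $X$. Condition on $G$ and on the outer gates. Each $(U^{(j)})^{\epsilon_i}$ is then the image of $X^{\epsilon_i}$ under a fixed linear isometry. Replacing $X$ by $W_{j+1}$ produces the distribution of $U^{(j+1)}$, because $GW_{j+1}$ is Haar-random.

For the family of Lemma 4(c) and $a=d^j$, the averages of $\bigotimes_iX^{\epsilon_i}$ and $\bigotimes_iW_{j+1}^{\epsilon_i}$ are the two tensors in Eq. (10). Summing over $j$ and treating small $\chi$ as before gives Eq. (13) with $Q_0=k$. ∎

#### 3. Comparison with the Free Value

**Corollary 3.** Let $A,B$ be Hermitian contractions on the $N$ qudits. Equation (2) holds for $\mathcal R$ whenever $A$ is on the first gate. It holds for $\mathcal R_2$ for all such $A$ and $B$, whatever their supports.

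*Proof.* The correlator $\langle(A_UB)^k\rangle$ is a test of $A_U^{\otimes k}$, and also a test of $(U^\dagger\otimes U)^{\otimes k}$. Theorems 1 and 2 therefore compare it with the Haar value. It remains to show that

$$
|\mathcal C^{(k)}_{\mathbb H}-\mathcal C^{(k)}_{\rm FP}|\le CK^{14}/D^2. \tag{15}
$$

Let $m_A=(\langle A\rangle_\pi)_\pi$, and define

$$
f(x)=\sum_\sigma\big[m_AZ(x)^{-1}\big]_\sigma\,x^{g(\sigma)}\langle B\rangle_{\sigma^{-1}\gamma}.
$$

The matrix $Z(0)$ is the incidence matrix of the order $\le$, so $f(0)=\mathcal C^{(k)}_{\rm FP}$ by Eq. (4).

Let $Y^A_Q$ and $Y^B_Q$ be the families that Lemma 4(b) assigns to $A^{\otimes k}$ and $B^{\otimes k}$. Equation (7) gives $f(Q^{-2})=\beta(Y_Q^A,Y_Q^B)$. By Eq. (8), $|f(Q^{-2})|\le16$ for all $Q\ge Q_0=4k^2(32K)^4$.

Apply Lemma 3 with $\lambda=1$ and $R=Q_0$. If $D^2\ge8KQ_0^2$, then $f(D^{-2})=\mathcal C^{(k)}_{\mathbb H}$ and the lemma gives Eq. (15). For smaller $D$, Eq. (15) follows from $|\mathcal C^{(k)}_{\mathbb H}|\le1$ and $|f(0)|\le32$. ∎

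No assumption on the traces is needed. This is consistent with the exponential cost that Ref. [5] reports for traceless observables, which concerns the *relative* error in an exponentially small Haar value.

### C. Subleading Corrections and the Threshold

We now return to observables at the two ends of the chain. Write

$$
Z(x)=Z_0+xZ_1+\dots,\qquad L=Z_1Z_0^{-1},
$$

and let $\Pi_j$ be the diagonal projector onto the permutations with $g=j$. Let $\kappa$ be the row vector $(\kappa_\sigma(A))$, and $v$ the column vector $(\langle B\rangle_{\sigma^{-1}\gamma})$. Put $\operatorname{Var}A=\langle A^2\rangle-\langle A\rangle^2$.

**Theorem 4.** Let $A$ and $B$ be Hermitian contractions on the first and the last gate, respectively.

(i) For all $n,d,\chi$,

$$
\mathcal C^{(2)}_{\mathcal R}-\mathcal C^{(2)}_{\rm FP}=\left[1-\frac{(1-\chi^{-2})^{n-1}}{(1-q^{-2})^{n}}\right]\operatorname{Var}A\ \operatorname{Var}B. \tag{16}
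$$

For $n\ge2$, the bracket is at least $1-e^{-n/(4\chi^2)}$.

(ii) For fixed $k,n,d$ and $\chi\to\infty$,

$$
\mathcal C^{(k)}_{\mathcal R}=\mathcal C^{(k)}_{\rm FP}+\frac1{\chi^2}\left[\Big(\frac n{d^2}-(n-1)\Big)\mathsf a_k+\frac{\mathsf b_k}{d^{2n}}\right]+O(\chi^{-4}), \tag{17}
$$

where

$$
\mathsf a_k=-\!\!\sum_{\substack{g(\pi)=g(\nu)=0\\ \delta(\pi,\nu)=1}}\!\!\kappa_\pi(A)\,\kappa_{\nu^{-1}\gamma}(B),\qquad
\mathsf b_k=\!\!\sum_{\substack{g(\pi)=g(\nu)=1\\ \pi\le\nu}}\!\!\kappa_\pi(A)\,\kappa_{\nu^{-1}\gamma}(B).
$$

If $A$ and $B$ are traceless and $k>2$, then $\mathsf a_k=0$.

(iii) Fix $k$ and $d$, and let $\chi\to\infty$ with $t=n(1-d^{-2})/\chi^2$ bounded. Then

$$
\mathcal C^{(k)}_{\mathcal R}=\kappa\,e^{t\,\Pi_0L\Pi_0}\,\Pi_0v+O(\chi^{-2}). \tag{18}
$$

The proof is in App. C. Part (ii) is the form conjectured in Sec. III B of Ref. [5], where an analytic description of the two coefficients was left open.

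Part (i) and Corollary 3 locate the threshold. If $n\ge2$ and both variances stay bounded away from zero, then the averaged OTOCs of all fixed orders approach their free values if and only if $\chi^2/n\to\infty$. The same necessary condition applies to $\mathcal R_2$. Indeed, an observable on site 1 commutes with $V_2,\dots,V_n$, so Eq. (16) holds for it unchanged.

For general tests, the error must also grow with the order.

**Proposition 5.** For $n,k\ge2$, there are commuting unitaries $A_1,\dots,A_k$ on site 1 for which the left-hand side of Eq. (12) is at least $c\min(1,k^2n/\chi^2)$.

This is proved in App. D.

## IV. Discussion

Each overlap of a staircase contributes an error $\mathrm{poly}(k)/\chi^2$, and these errors at most add. This holds for arbitrary global probes of a Hermitian observable that starts on the first gate. With a second floor it holds for every bounded test of the unitary itself. At any fixed order and fixed additive accuracy, an overlap of $\tfrac12\log_dN+O(1)$ sites then reproduces the averaged OTOCs of all bounded observables, and the factor $\tfrac12$ cannot be lowered. These are statements about bond dimension: the gates of a staircase act one after another.

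The dependence on the order is not settled. Up to logarithms, the power of $k$ multiplying $n/\chi^2$ in Theorem 1 lies between 2 and 4. The terms $K^{18}$ and $K^8$ come from the thresholds in Lemmas 4 and 5, and we have not optimized them. We also make no claim about relative errors or the frame potential, which additive bounds of this size do not control.

## Appendix A: Polynomial Estimates

We use three classical inequalities [15]. Let $p$ be a real polynomial of degree at most $j$.

- Markov: $\max_{[0,1]}|p'|\le2j^2\max_{[0,1]}|p|$.
- Chebyshev: $|p(z)|\le(2|z|)^j\max_{[-1,1]}|p|$ for real $z$ with $|z|\ge1$.
- Bernstein: a real trigonometric polynomial $\varphi$ of degree at most $j$ satisfies $\max|\varphi'|\le j\max|\varphi|$.

In Lemmas 2 and 3 we may assume that $f$ is real-valued, by composing it with the real part of a functional of norm one.

*Proof of Lemma 1.* Let $G(\xi)_{\sigma\pi}=\xi^{\ell(\sigma,\pi)}$ and $\Lambda=\operatorname{diag}(|\sigma|)$, so that $Z(\xi^2)=\xi^\Lambda G(\xi)\xi^{-\Lambda}$. On the isotypic component of a Young diagram with $k$ boxes, $G(\xi)$ acts as the scalar $\prod_\square(1+\xi\,\mathrm{ct}(\square))$ [13]. Here the content $\mathrm{ct}(\square)$ is the column index minus the row index.

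A content $j>0$ occurs at most once in each row, and only in rows longer than $j$. So it occurs at most $\lfloor k/j\rfloor$ times. The same holds for $-j$, using columns. Hence $w(\xi^2)G(\xi)^{-1}$ is a polynomial in $\xi$ of degree at most $2\deg w$.

It follows that the rational function $w(x)Z(x)^{-1}$ has no pole at $x\ne0$ and is $O(|x|^{\deg w+(k-1)/2})$ at infinity. It has no pole at $0$ either, because $Z(0)$ is unitriangular. Since $\deg w\le k(1+\ln k)$, it is a polynomial of degree at most $K-2k$.

For $0\le x\le k^{-2}$, every factor of $w$ lies in $(0,1]$, and $1-w(x)\le\sum_{j<k}(k/j)j^2x\le k^3x$. ∎

*Proof of Lemma 2.* Let $S=\max_{[0,1]}|f|$. Every point of $[0,1]$ is within $h$ of the grid. Markov's inequality gives $S\le1+2k^2hS\le1+S/2$. ∎

*Proof of Lemma 3.* Set

$$
p(z)=w(\lambda z/R^2)f(z/R^2),\qquad P(z)=(1-z)^{3K}p(z),\qquad S=\max_{[0,1]}|P|.
$$

We first show that $S\le2$. On $[0,1/4]$ we have $|p|\le(4/3)^{3K}S$. Chebyshev's inequality in the variable $8z-1$ gives $|p|\le14^K(4/3)^{3K}S$ on $[0,1]$. Thus $|P|\le(14/27)^KS$ on $[3/4,1]$. The maximum $S$ is therefore attained at a point $\sin^2\theta_*$ with $\theta_*\in[0,\pi/3]$.

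The numbers $R/b$, for $R\le b\le32KR$, run from $1$ down to $1/(32K)$ with gaps at most $1/(32K)$. Choose the largest one not exceeding $\sin\theta_*$, or the smallest one if there is none. It equals $\sin\theta$ for some $\theta\in[0,\pi/3]$, and $|\theta-\theta_*|\le1/(16K)$. By hypothesis, $|P(\sin^2\theta)|\le1$.

The function $\theta\mapsto P(\sin^2\theta)$ is a trigonometric polynomial of degree at most $8K$. Bernstein's inequality gives $S\le1+8KS/(16K)$, so $S\le2$. In particular, $|f(0)|=|P(0)|\le2$.

Since $\deg P\le4K$, Markov's inequality gives $|P(z)-P(0)|\le64K^2z$ on $[0,1]$. For $z\le1/(8K)$, Lemma 1 shows that

$$
1\ge(1-z)^{3K}w(\lambda z/R^2)\ge1-4Kz\ge\tfrac12 .
$$

Hence $|f(z/R^2)|\le4$ and $|f(z/R^2)-P(z)|\le16Kz$. Adding the two errors and setting $z=R^2x$ finishes the proof. ∎

## Appendix B: Admissible Families

*Proof of Lemma 4(a).* Fix $Q\ge4k^2s$, and consider the polynomial

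$$
f(y)=\sum_\sigma\big[m\,y^\#Z(Q^{-2})^{-1}\big]_\sigma\hat T_\sigma^Q
$$

of degree at most $k$. For $y=js/Q\le1$, Eq. (6) identifies $f(y)$ with the twirl of $\bigotimes_i\big((A_i\otimes\mathbb 1_j)\oplus0\big)$. This has norm at most one. Lemma 2 gives $\|Y_Q\|_\wedge=\|f(1)\|_\wedge\le2$. ∎

*Proof of Lemma 4(b).* We subsample the spectrum, in the spirit of Zhandry's small-range distributions [16]. Diagonalize the $A_i$ simultaneously, and draw $s$ basis vectors independently and uniformly. Their eigenvalues define diagonal contractions $A_i^{(s)}\in M_s$. Let $m^{(s)}$ be the expected moment vector of $\bigotimes_iA^{(s)}_i$.

The entry $m^{(s)}_\pi$ is $s^{-\#\pi}$ times a sum over assignments of one sample index to each cycle of $\pi$. Group the assignments according to which cycles share an index. A pattern with $j$ distinct indices occurs $s(s-1)\cdots(s-j+1)$ times, and its expectation does not depend on $s$. So $m^{(s)}_\pi$ is a polynomial in $1/s$ of degree less than $k$. Its constant term comes from the pattern with all indices distinct, and equals $m_\pi$.

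Fix $Q\ge4k^2(32K)^4$, and define the polynomial $f$ by

$$
f(1/s)=\sum_\sigma\big[m^{(s)}Z(Q^{-2})^{-1}\big]_\sigma\hat T^Q_\sigma .
$$

The bound proved in part (a) and convexity give $\|f(1/s)\|_\wedge\le2$ for every $s\le(32K)^4$. This covers $s=b^2$ for all $b\le(32K)^2$. Lemma 3, with $\lambda=0$ and $R=32K$, gives $\|Y_Q\|_\wedge=\|f(0)\|_\wedge\le4$. ∎

*Proof of Lemma 4(c).* The tensor $Y_Q$ is invariant under the twirl and has norm at most one. By Eq. (6), it suffices to check that its moment vector is a polynomial in $Q^{-2}$ of degree at most $k$, for $Q\ge k$.

We use the Diaconis–Shahshahani formula in the form of Ref. [17, Theorem 2.1]. If $Q\ge\max(\sum_jj\mu_j,\sum_jj\mu_j')$, then

$$
\mathbb E\prod_{j\ge1}(\operatorname{tr}W^j)^{\mu_j}(\operatorname{tr}W^{-j})^{\mu'_j}
$$

equals $\prod_jj^{\mu_j}\mu_j!$ when $\mu=\mu'$, and vanishes otherwise.

A cycle of $\pi$ whose signs sum to $j$ contributes $\langle W^j\rangle$, which is $1$ if $j=0$. Thus $m(Y_Q)_\pi$ is either zero or a constant times $Q^{-2\sum_j\mu_j}$, where $2\sum_j\mu_j\le k$. ∎

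## Appendix C: Calculation of the Subleading Corrections

We prove Theorem 4. Put $x=\chi^{-2}$ and $x'=q^{-2}=x/d^2$, and assume $q\ge k$. Applying Eqs. (5) and (6) at each gate gives

$$
\mathbb E_{\mathcal R}A_U^{\otimes k}=\sum_{\sigma_1,\dots,\sigma_n}\big[m_AZ(x')^{-1}\big]_{\sigma_1}\prod_{j=1}^{n-1}\big[Z(x)Z(x')^{-1}\big]_{\sigma_j\sigma_{j+1}}\ \hat T^d_{\sigma_1}\otimes\dots\otimes\hat T^d_{\sigma_{n-1}}\otimes\hat T^q_{\sigma_n}.
$$

The pairing $\beta$ factorizes over these $n$ spaces. With $\Delta=\sum_jd^{-2j}\Pi_j$, Eq. (7) gives the exact formula

$$
\mathcal C^{(k)}_{\mathcal R}=m_AZ(x')^{-1}\,\Theta^{n-1}\sum_jx'^{\,j}\Pi_jv,\qquad\Theta=\Delta Z(x)Z(x')^{-1}. \tag{C1}
$$

Since $\kappa=m_AZ_0^{-1}$, at fixed $k$ we have

$$
m_AZ(x')^{-1}=\kappa(1-x'L)+O(x^2),\qquad\Theta=\Delta\big(1+(x-x')L\big)+O(x^2). \tag{C2}
$$

### 1. The Four-Point Function

For $k=2$ we have $g\equiv0$ and $Z(x)=(1+xL)Z_0$ exactly. In the basis consisting of the identity and $\gamma$,

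$$
L=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad L^2=-L,\qquad\kappa Lv=\operatorname{Var}A\,\operatorname{Var}B.
$$

Equation (C1) becomes $\kappa(1+xL)^{n-1}(1+x'L)^{-n}v$. Because $-L$ is idempotent, this gives Eq. (16).

Finally, $1-x'\ge1-x/4\ge(1-x)^{1/4}$. For $n\ge2$, the fraction in Eq. (16) is therefore at most $(1-x)^{3n/4-1}\le e^{-nx/4}$. This proves (i).

### 2. The First Correction

By Eqs. (C1) and (C2), the constant term is $\kappa\Pi_0v=\mathcal C^{(k)}_{\rm FP}$, and the coefficient of $x$ is

$$
\kappa\Big[-d^{-2}+(1-d^{-2})\sum_{j=1}^{n-1}\Delta^j\Big]L\Pi_0v+d^{-2n}\kappa\Pi_1v. \tag{C3}
$$

The bracket equals $n-1-n/d^2$ on the range of $\Pi_0$, and $-d^{-2n}$ on the range of $\Pi_1$.

Let $u_\nu=\kappa_{\nu^{-1}\gamma}(B)$. The relation $\nu^{-1}\gamma\le\pi^{-1}\gamma$ means $\ell(\pi,\nu)+\ell(\nu,\gamma)=\ell(\pi,\gamma)$. By Eq. (3), the moment–cumulant formula for $B$ thus reads

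$$
v_\pi=\sum_{\nu:\ \delta(\pi,\nu)+g(\nu)=g(\pi)}u_\nu .
$$

Equation (3) also gives $Z_0\Pi_0=\Pi_0Z_0\Pi_0$ and $Z_1\Pi_0=(\Pi_0+\Pi_1)Z_1\Pi_0$. Hence $\Pi_0v=Z_0\Pi_0u$, and

$$
L\Pi_0v=\Pi_0Z_1\Pi_0u+\Pi_1Z_1\Pi_0u,\qquad\Pi_1v=\Pi_1Z_1\Pi_0u+\Pi_1Z_0\Pi_1u .
$$

The two terms containing $\Pi_1Z_1\Pi_0u$ cancel in Eq. (C3). What remains is Eq. (17), with $\mathsf a_k=-\kappa\Pi_0Z_1\Pi_0u$ and $\mathsf b_k=\kappa\Pi_1Z_0\Pi_1u$.

Now let $A$ and $B$ be traceless, and consider a nonzero term of $\mathsf a_k$. Neither $\pi$ nor $\nu^{-1}\gamma$ has a fixed point, so $|\pi|\ge k/2$ and $|\nu|=k-1-|\nu^{-1}\gamma|\le k/2-1$. It follows that

$$
2=2\delta(\pi,\nu)=|\pi|-|\nu|+\ell(\pi,\nu)\ge2(|\pi|-|\nu|)\ge2 .
$$

Equality forces $\pi$ and $\nu^{-1}\gamma$ to be pairings, and $\nu=\pi\,(i\,j)$ for a pair $(i\,j)$ of $\pi$. In particular, $\nu$ fixes $i$ and $j$.

Since $g(\pi)=g(\nu)=0$, the permutation $\pi^{-1}\gamma=(i\,j)\,\nu^{-1}\gamma$ has one more cycle than $\nu^{-1}\gamma$. So $(i\,j)$ is also a pair of $\nu^{-1}\gamma$. Then $\gamma=\nu\cdot\nu^{-1}\gamma$ exchanges $i$ and $j$, which forces $k=2$. This proves (ii).

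### 3. The Crossover

Use the maximum norm on column vectors. By Eq. (C2), $\|\Theta\|\le1+O(x)$. Since $nx$ is bounded, so are the powers $\Theta^j$ for $j\le n$. Setting $v_j=\Theta^j\Pi_0v$, we obtain $\mathcal C^{(k)}_{\mathcal R}=\kappa v_{n-1}+O(x)$.

The part of $v_j$ outside the range of $\Pi_0$ starts at zero and obeys

$$
\|(1-\Pi_0)v_{j+1}\|\le d^{-2}\|(1-\Pi_0)v_j\|+O(x).
$$

It is therefore $O(x)$, uniformly in $j$. Consequently,

$$
\Pi_0v_{j+1}=\big(1+(x-x')\Pi_0L\Pi_0\big)\Pi_0v_j+O(x^2).
$$

The errors accumulate to $O(nx^2)=O(x)$. Since $n(x-x')=t$, iteration gives Eq. (18). ∎

## Appendix D: A Lower Bound that Grows with the Order

We prove Proposition 5. Let $A$ be a traceless unitary on site 1, and expand $A_U$ in generalized Pauli strings. Let $p\in[0,1]$ be the total squared weight of the strings that are trivial on the last gate.

*First moment.* On average, a Haar gate spreads the weight of a string that is nontrivial on its support uniformly over all nontrivial strings there. A fraction $\eta=(d^2-1)/(q^2-1)$ of these is trivial on the overlap with the next gate. Hence

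$$
\bar p:=\mathbb E_{\mathcal R}\,p=1-(1-\eta)^{n-1}\ge c\min(1,n/\chi^2),\qquad\mathbb E_{\mathbb H}\,p\le q^{-2}\le\bar p/3 .
$$

*Second moment.* We use concentration on $\mathrm U(q)^n$ [18, Theorem 5.17]. A function with Lipschitz constant $\Gamma$, for the $\ell^2$-sum of the Hilbert–Schmidt metrics, deviates from its mean by more than $\zeta$ with probability at most $2e^{-(q-2)\zeta^2/(24\Gamma^2)}$.

The function $\sqrt p$ is the normalized Hilbert–Schmidt norm of an orthogonal projection of $A_U$, so we may take $\Gamma=2\sqrt{n/q}$. This gives $\mathbb E_{\mathcal R}\,p^2\le C(\bar p^2+n^2/q^4)$. Together with $p\le1$ and the lower bound on $\bar p$, it follows that $\mathbb E_{\mathcal R}\,p^2\le C_0\bar p^2$ for an absolute constant $C_0$.

*The test.* Apply $A_U$ to one half of $N$ maximally entangled pairs. The last $r+1$ pairs are found in their initial state with probability $p$. For odd $l$, amplitude amplification [19] uses $l$ queries to $A_U$ and $A_U^\dagger$ and succeeds with probability $\sin^2(l\arcsin\sqrt p)$.

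This is a test with $2l$ slots. If $2l<k$, fill the remaining slots with the identity and take their normalized traces. The success probability is a polynomial in $p$ of degree $l$, with values in $[0,1]$ and slope $l^2$ at zero. Markov's inequality bounds its first two derivatives by $l^2$ and $2l^4$, so it lies between $l^2p-l^4p^2$ and $l^2p$. The two ensembles therefore differ by at least

$$
\tfrac23\,l^2\bar p-C_0\,l^4\bar p^2 .
$$

Choose the largest odd $l\le k/2$ with $C_0l^2\bar p\le1/3$. The difference is then at least $l^2\bar p/3\ge c\min(1,k^2\bar p)$. If there is no such $l$, then $\bar p>1/(3C_0)$, and $l=1$ already gives a difference of at least $2\bar p/3\ge c$. ∎
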